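# Depth-Aligned Differential Privacy for Globally Convergent Federated Radio Map Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users can train a radio map jointly by uploading clipped and perturbed updates instead of their measurements. For the virtual obstacle model, the existing convergence guarantee bounds only the gradient norm, leaves a clipping residual, and carries no formal privacy statement. We show that a small gradient does not certify accuracy in this model, and that fitting the obstacle heights is NP-hard even for noiseless data. We then give a polynomial-time federated scheme that converges to the true radio map for every clipping threshold and noise budget, with unknown path loss and no dissimilarity assumption. Aligning the noise with the current blockage depth yields user-level local differential privacy (DP). With $N$ users, $M$ cells, privacy level $\rho$ and calibrated path loss, the mean squared error is $\tilde O(M/\sqrt{N\rho})$. No interactive protocol improves this rate by more than logarithmic factors.

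## I. Introduction

A radio map predicts the channel gain between two positions, which helps in placing aerial base stations and planning their routes. In a city, the gain depends largely on whether buildings block the link. Virtual obstacle models therefore describe the map by one height per ground cell and a few path-loss parameters [1], [3].

The measurements needed to fit such a model come from mobile users and reveal where those users are. Tian, Chen, Chen and Kam [1] showed that the gradients exchanged in federated learning (FL) reveal this too. They proposed to clip each gradient at a threshold $C$ and to add heterogeneous Gaussian noise whose energy is at most $\mu$ times that of the clipped gradient. Their main guarantee [1, Lemma 1 and Corollary 1] states that, for an $L$-smooth least-squares cost $F$ with $B$-dissimilar local gradients,

$$\lim_{t\to\infty}\mathbb E\|\nabla F(\mathbf h(t),\boldsymbol\theta(t))\|_2\le\sqrt{\frac{\eta_hB^4L^4}{8C^2\kappa}},\tag{1}$$

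where $\eta_h$ is a step size and $\kappa$ a descent coefficient. This bound is positive for every finite $C$, and it does not control the error of the map. Privacy is assessed against weighted-centroid attacks, and a follow-up on adaptive noise allocation [2] leaves formal accounting open.

*Can private federated training reach the true radio map, and how much accuracy must privacy cost?* General nonconvex theory does not settle this. Error feedback removes clipping bias [4], [5], and warm starts improve private rates [6], but for general losses the conclusion is still a small gradient. For a related obstacle model, Liu and Chen [3] proved coordinatewise quasiconvexity and monotone convergence under known path loss. Their consistency result presumes a global minimizer.

Global guarantees exist for additive and generalized linear models [7]–[9], including private ones [10], and there is a private version of the multiplicative Winnow update [11]. With known path loss, the discretized obstacle model fits this framework, so its nonprivate learnability is not new. Two difficulties remain. The unknown path loss gives a link function that varies with distance and has no bounded Lipschitz inverse. In addition, isotropic privacy noise costs polynomial factors in the link length and the height resolution.

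We replace the single height vector by exponential weights over heights and path-loss parameters. The contributions are as follows.

- **Limits of the original formulation.** An exponentially small gradient is compatible with a constant map error, and finding accurate heights is NP-hard (Theorem 1).
- **Global convergence.** Under the noise budget of [1], the error of the map itself is $\tilde O(1/T)$ after $T$ rounds for noiseless data, and $\tilde O(1/\sqrt T)$ for fresh noisy data. There is no clipping residual and no dissimilarity assumption. Reused noisy data add a sampling term (Theorem 2).
- **The optimal trade-off.** Depth-aligned noise protects a user's entire dataset against every adversary. With calibrated path loss, its error $\tilde O(M/\sqrt{N\rho})$ is minimax optimal up to logarithms (Theorems 3 and 4). Without calibration, the number of users needed for a fixed accuracy is still $\tilde\Theta(M^2/\rho)$ (Corollary 2).

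Several ingredients are borrowed. These are the monotone-link argument of [8], [9], prediction by root finding as in defensive forecasting [12], residual clipping [13], and dyadic encoding [14]. The lower bound follows the private Assouad method [16] and uses transcript factorization as in [17].

*Notation.* We write $\operatorname{clip}(r)=\max\{-C,\min\{r,C\}\}$ and $(r)_+=\max\{r,0\}$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

## II. System Model

### A. Radio Map and Measurements

We use the smoothed model of [1]. Cell $m\in\{1,\dots,M\}$ carries an obstacle of height $h_m$. A link $\mathbf p$ passes over a set $\mathcal B(\mathbf p)$ of at most $K\le M$ cells, at altitude $z_m(\mathbf p)$ over cell $m$. Heights and altitudes lie in $[0,H]$, with $H\ge1$. The gain is

$$\gamma(\mathbf p;\boldsymbol\theta,\mathbf h)=\ell_1(x)+\big(\ell_0(x)-\ell_1(x)\big)S(\mathbf p;\mathbf h),\qquad S(\mathbf p;\mathbf h)=\prod_{m\in\mathcal B(\mathbf p)}\frac1{1+e^{h_m-z_m(\mathbf p)}}.\tag{2}$$

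Here $x=x(\mathbf p)$ is the logarithmic link length, rescaled to $[0,1]$. The affine functions $\ell_0$ and $\ell_1$ are the line-of-sight and blocked path-loss laws, with gains rescaled so that $0\le\ell_1<\ell_0\le1$. The vector $\boldsymbol\theta\in[0,1]^4$ lists their values at $x=0$ and $x=1$.

Measurements are $y_j=\gamma^*(\mathbf p_j)+\xi_j$, where $\gamma^*=\gamma(\cdot\,;\boldsymbol\theta^*,\mathbf h^*)$ is the true map.

**Assumption 1 (Symmetric Noise).** Given the links, each $\xi_j$ is symmetric. There are constants $\lambda>0$ and $s\ge0$ such that, conditionally on the links,

$$\varphi_j(e)\triangleq\mathbb E\operatorname{clip}(e-\xi_j)\ge\lambda e\quad(0\le e\le1),\qquad \mathbb E\min\{\xi_j^2,C^2\}\le s^2 .\tag{3}$$

The function $\varphi_j$ is odd, nondecreasing and $1$-Lipschitz, and necessarily $\lambda\le\min\{1,C\}$. If $\mathbb P(|\xi_j|\le C/2)\ge p_0>0$, then (3) holds with $\lambda=p_0\min\{1,C/2\}$. Indeed, $\operatorname{clip}(e-\xi)-\operatorname{clip}(-\xi)$ is nonnegative, and it is at least $\min\{e,C/2\}$ when $|\xi|\le C/2$. Gaussian, Cauchy and zero noise thus qualify for every $C>0$.

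### B. Federated Construction and Its Accuracy

User $i$ holds $J_i$ measurements indexed by $\mathcal N_i$. Put $J=\sum_iJ_i$ and $\bar J=\max_iJ_i/J$. We consider two regimes.

- **Fresh data.** The measurements of a round are independent of the earlier rounds, and a link chosen uniformly among them has a fixed law $P$. A fixed noiseless dataset is a special case.
- **Reused data.** Every round uses the same measurements. The links are deterministic with empirical law $P$, and the $\xi_j$ are independent.

Nothing is assumed about $P$ or about how links are divided among users. The error of a map $\hat\gamma$ is

$$\mathcal E(\hat\gamma)=\mathbb E_{\mathbf p\sim P}\big(\hat\gamma(\mathbf p)-\gamma^*(\mathbf p)\big)^2.\tag{4}$$

For a noiseless dataset, this is the cost $F$ of [1]. For noise of finite variance, it is the least-squares risk minus its global minimum.

User $i$ computes a vector $\mathbf u_i$ and uploads $\mathbf u_i+\mathbf n_i$. Given the data and the past, the noise entries are independent $\mathcal N(0,\sigma_{i,k}^2)$ variables. The budget of [1] reads

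$$\sum_k\sigma_{i,k}^2\le\mu\|\mathbf u_i\|_2^2.\tag{5}$$

The variances may depend on the user's data and location.

## III. Accuracy Limits of Conventional Federated Learning

### A. Small Gradients Do Not Certify the Map

Take two cells and two links of equal length, with link $m$ passing only over cell $m$, at altitude $H/2$. Let $\mathbf h^*=(0,H)$, $\ell_0^*\equiv1$ and $\ell_1^*\equiv0$. The noiseless gains are $(1\pm g)/2$, where $g=\tanh(H/4)$.

Now take $\mathbf h=(H,H)$, which is the initialization used in [1]. Keep $\ell_0\equiv1$ and choose a constant $\ell_1$ so that both predictions equal $1/2$. The two residuals cancel in $\nabla_{\boldsymbol\theta}F$, and $|\partial F/\partial h_m|\le S/2\le e^{-H/2}/2$. Hence

$$\|\nabla F\|_2\le e^{-H/2},\qquad \mathcal E=g^2/4 .$$

For $H=130$ the gradient is below $10^{-28}$, yet the map cannot tell the blocked link from the clear one. Removing the residual from (1) would therefore not be enough.

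### B. Hardness of Fitting the Heights

A better optimizer for $\mathbf h$ cannot repair this in general.

**Theorem 1 (Hardness of Height Fitting).** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm solves the following problem with probability at least $1/2$. Given $\boldsymbol\theta^*$ and a noiseless dataset generated by (2) with $H=12\ln M$, find $\mathbf h\in[0,H]^M$ with $F(\boldsymbol\theta^*,\mathbf h)\le M^{-170}$.*

*Proof.* See Appendix A. ∎

The reduction uses horizontal links and the three-color tomography problem [18]. A related hardness result for polychromatic tomography appears in [19]. Theorem 1 shows that a method with a polynomial global rate must be allowed to output something other than one height vector.

## IV. A Remedy via Depth-Aligned Differential Privacy

### A. Global Convergence under Heterogeneous Noise

Fix a power of two $Q\ge\max\{2,H\}$, and set

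$$\delta=H/Q,\qquad \Lambda=1+\log_2Q,\qquad W=K\Lambda+2 .$$

Let $\mathcal H=\{0,\delta,\dots,H\}$. Let $\Theta$ consist of the $\boldsymbol\theta\in\{0,1/Q,\dots,1\}^4$ with $\ell_1<\ell_0$. A link is quantized by $q_m(\mathbf p)=\max\{1,\lceil z_m(\mathbf p)/\delta\rceil\}$ and $b(\mathbf p)=\lceil Qx(\mathbf p)\rceil/Q$.

*1) Blockage depth.* The quantity $-\ln S$ is a sum over cells. We call its discretized version the blockage depth:

$$A_{\mathbf h}(\mathbf p)=\sum_{m\in\mathcal B(\mathbf p)}f_{h_m}(q_m(\mathbf p)),\qquad f_h(q)=\min\{\Lambda,\ln(1+e^{h-q\delta})\}.\tag{6}$$

It lies in $[0,K\Lambda]$. We set $f_h(Q+1)=0$.

The $2Q-1$ dyadic intervals of $\{1,\dots,Q\}$ form $\Lambda$ levels. Let $\mathcal D(q)$ be the partition of $\{q,\dots,Q\}$ into maximal dyadic intervals, of which there are at most $\Lambda$. With $f_h[I]=f_h(\min I)-f_h(1+\max I)\ge0$, we have $f_h(q)=\sum_{I\in\mathcal D(q)}f_h[I]$.

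*2) Depth implied by a gain.* Let $[a]$ be the point of $[0,K\Lambda]$ nearest to $a$, and define

$$\Gamma_{\boldsymbol\theta}(x,a)=\ell_1(x)+\big(\ell_0(x)-\ell_1(x)\big)e^{-[a]}-(a-[a]).$$

As a function of $a$, this is a decreasing $1$-Lipschitz bijection of $\mathbb R$. Let $\Psi_{\boldsymbol\theta}(x,\cdot)$ be the piecewise linear interpolant of its inverse at $0,1/Q,\dots,1$. Evaluating $\Gamma_{\boldsymbol\theta}$ at $a=-1,0,K\Lambda,K\Lambda+1$ gives

$$K\Lambda\le\Psi_{\boldsymbol\theta}(x,0)\le K\Lambda+1,\qquad -1\le\Psi_{\boldsymbol\theta}(x,1)\le0 .$$

The slopes of $\Psi_{\boldsymbol\theta}(x,\cdot)$ lie in $[-WQ,-1]$.

*3) Mismatch.* For a gain $\gamma\in[0,1]$, the difference between the two depths is an inner product:

$$Z(\mathbf p,\gamma;\mathbf h,\boldsymbol\theta)\triangleq A_{\mathbf h}(\mathbf p)-\Psi_{\boldsymbol\theta}(b(\mathbf p),\gamma)=\langle\mathbf v(\mathbf p,\gamma),\boldsymbol\Phi(\mathbf h,\boldsymbol\theta)\rangle.\tag{7}$$

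The vectors have $d=M(2Q-1)+(Q+1)^2$ coordinates. The obstacle coordinates are

$$v_{m,I}=\mathbf 1\{m\in\mathcal B(\mathbf p),\ I\in\mathcal D(q_m(\mathbf p))\},\qquad \Phi_{m,I}=f_{h_m}[I].$$

For $b\in\{0,1/Q,\dots,1\}$ and $k\in\{0,\dots,Q\}$, the path-loss coordinates are

$$v_{b,k}=-\sqrt K\,\mathbf 1\{b=b(\mathbf p)\}(1-|Q\gamma-k|)_+,\qquad \Phi_{b,k}=\Psi_{\boldsymbol\theta}(b,k/Q)/\sqrt K .$$

These definitions give

$$|Z|\le W-1,\qquad\|\mathbf v\|_2^2\le2K\Lambda,\qquad\|\mathbf v\|_1\le2W,\qquad\|\boldsymbol\Phi\|_\infty\le W/\sqrt K.\tag{8}$$

**Algorithm 1: Federated Construction by Exponential Weights**

Let $\pi_1$ be uniform on $\mathcal H^M\times\Theta$. For $t=1,\dots,T$:

1. **Broadcast.** The server sends $\mathbf w_t=\mathbb E_{\pi_t}\boldsymbol\Phi$. The current map $\hat\gamma_t(\mathbf p)$ is the root $\gamma\in[0,1]$ of $\langle\mathbf v(\mathbf p,\gamma),\mathbf w_t\rangle=0$.
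2. **Upload.** With $r_j=\operatorname{clip}(\hat\gamma_t(\mathbf p_j)-y_j)$, user $i$ forms $\mathbf u_i=J_i^{-1}\sum_{j\in\mathcal N_i}r_j\mathbf v(\mathbf p_j,\hat\gamma_t(\mathbf p_j))$ and sends $\mathbf u_i+\mathbf n_i$.
3. **Aggregation.** With $\tilde{\mathbf u}_t=\sum_i(J_i/J)(\mathbf u_i+\mathbf n_i)$, the server sets

$$\pi_{t+1}(\mathbf h,\boldsymbol\theta)\propto\pi_t(\mathbf h,\boldsymbol\theta)\exp\big(\eta\langle\tilde{\mathbf u}_t,\boldsymbol\Phi(\mathbf h,\boldsymbol\theta)\rangle\big).\tag{9}$$

The function in step 1 is continuous with slope at least $1$, nonpositive at $0$ and nonnegative at $1$. Its root therefore exists and is unique. The exponent in (9) is additive in $h_1,\dots,h_M,\boldsymbol\theta$, so $\pi_t$ remains a product of $M+1$ distributions. A round thus takes a number of operations polynomial in $M$, $Q$ and $J$. Clipping acts on the residuals and ensures $\|\mathbf u_i\|_2\le C\sqrt{2K\Lambda}$.

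The analysis rests on two lemmas. The first says that any prediction error favors one fixed grid point.

**Lemma 1 (Global Margin).** *There is a point $(\mathbf h^\circ,\boldsymbol\theta^\circ)\in\mathcal H^M\times\Theta$ such that, for every link $\mathbf p_j$, every $\gamma\in[0,1]$ and $e=\gamma-\gamma^*(\mathbf p_j)$,*

$$\varphi_j(e)\,Z(\mathbf p_j,\gamma;\mathbf h^\circ,\boldsymbol\theta^\circ)\ge\lambda e^2-4W\delta .$$

*Proof.* See Appendix B. ∎

The second is the usual potential bound for exponential weights, with the Gaussian noise integrated out.

**Lemma 2 (Weight Growth Bound).** *Run (9) from the uniform law on $n$ grid points. Let $\tilde{\mathbf u}_t=\bar{\mathbf u}_t+\bar{\mathbf n}_t$, where, given the past and the data, $\bar{\mathbf n}_t$ has independent $\mathcal N(0,\bar\sigma_{t,k}^2)$ entries. Assume that $\bar{\mathbf u}_t$ and the variances are bounded. For the vector $\boldsymbol\Phi^\circ$ of any fixed grid point,*

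$$\eta\sum_{t=1}^T\mathbb E\langle\bar{\mathbf u}_t,\boldsymbol\Phi^\circ-\mathbf w_t\rangle\le\ln n+\sum_{t=1}^T\mathbb ED_t,$$

*where $D_t=\ln\mathbb E_{\pi_t}\exp\big(\eta\langle\bar{\mathbf u}_t,\boldsymbol\Phi-\mathbf w_t\rangle+\frac{\eta^2}2\sum_k\bar\sigma_{t,k}^2\Phi_k^2\big)$.*

*Proof.* See Appendix C. ∎

**Theorem 2 (Global Convergence under Heterogeneous Noise).** *Let $C>0$ and $\mu\ge0$, and let Assumption 1 hold. Put $V=W^2(1+2\Lambda\mu\bar J)$ and take $0<\eta\le\lambda/(2V)$. For every noise allocation satisfying (5), Algorithm 1 achieves*

$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal E(\hat\gamma_t)\le\frac2\lambda\left(\frac{(M+4)\Lambda}{\eta T}+\eta Vs^2+4W\delta+R\right).\tag{10}$$

*Here $R=0$ for fresh data, and $R=W\delta+CW\sqrt{2d\ln(8(1+C)W^2Q^2)/J}$ for reused data.*

*Proof.* See Appendix D. ∎

By convexity, the average of the maps $\hat\gamma_t$ obeys the same bound. For fresh data, the resolution $Q$ enters the rate only through logarithms and the term $W\delta$. Taking $Q$ of order $HT$ and $\eta=\min\{\lambda/(2V),\sqrt{(M+4)\Lambda/(Vs^2T)}\}$ gives the following.

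**Corollary 1 (No Clipping Residual).** *For fresh data, the averaged map has expected error*

$$\tilde O\left(\frac{MK^2(1+\mu\bar J)}{\lambda^2T}+\frac{sK}\lambda\sqrt{\frac{M(1+\mu\bar J)}T}\right).\tag{11}$$

In contrast with (1), this bounds the distance to the true map and tends to zero for fixed $C$ and $\mu$. For equal dataset sizes, the budget enters through $1+\mu/N$, as it does in [1]. For reused noisy data and a fixed model, the choice $Q\asymp J^{1/4}$ leaves a sampling error of $\tilde O(J^{-1/4})$.

### B. Principles of Depth-Aligned Noise

The budget (5) limits the harm done to learning, but it does not itself guarantee privacy. For that we apply zero-concentrated DP [15] to everything the server sees.

**Definition 1 (Local Privacy).** In a protocol, each user message depends only on that user's data, its own randomness and the public transcript. The protocol is *$\rho$-locally private* if, when one user's entire dataset is replaced, the two laws of the complete transcript have Rényi divergence $D_\alpha\le\alpha\rho$ for all $\alpha>1$.

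This protects location against every estimator. Suppose a user's dataset and location are independent of the other users' data, and that every ball of radius $r$ contains the location with prior probability at most $\beta$. If the dataset is replaced by a fixed dummy, any estimator lands within $r$ of the user with probability at most $\beta$. The bound $D_2\le2\rho$ and the Cauchy–Schwarz inequality then limit its true success probability to $e^\rho\sqrt\beta$.

Uploads are costly to protect because a link touches up to $K$ cells, each with $2Q-1$ coordinates. We remove both costs by using the current depth profile

$$a_{t,m}(q)=\mathbb E_{\pi_t}f_{h_m}(q),\qquad A_t(\mathbf p)=\sum_{m\in\mathcal B(\mathbf p)}a_{t,m}(q_m(\mathbf p)).$$

Where $a_{t,m}$ is small, multiplicative updates tolerate large noise. Where it is large, the link is already predicted to be blocked, and its contribution can be scaled down. This leads to the allocation

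$$\sigma_{m,I}^2=\frac{\sigma^2}{a_{t,m}(\min I)+1/K},\qquad\sigma^2=\frac{2C^2\Lambda}\rho.\tag{12}$$

Unlike the allocation in [1], it depends only on broadcast information.

### C. The Private Algorithm and Its Optimality

Call $\boldsymbol\theta$ *calibrated* if $\ell_1\le\ell_0\le1$ and $0\le\ell_k-\ell_k^*\le\delta$ for $k=0,1$. In particular, $\boldsymbol\theta^*$ is calibrated. The next algorithm uses only the obstacle coordinates of $\mathbf v$ and $\boldsymbol\Phi$.

**Algorithm 2: Depth-Aligned Differential Privacy**

Given $\boldsymbol\theta$, let $\pi_1$ be uniform on $\mathcal H^M$ and let $\eta=(C\Lambda)^{-1}\sqrt{\rho/(N\ln W)}$. For $t=1,\dots,N$:

1. The server broadcasts $a_{t,m}$, which defines $\hat\gamma_t=\ell_1+(\ell_0-\ell_1)e^{-A_t}$.
2. User $t$ forms
$$\mathbf u_t=\frac1{J_t}\sum_{j\in\mathcal N_t}\frac{\operatorname{clip}(\hat\gamma_t(\mathbf p_j)-y_j)}{1+A_t(\mathbf p_j)}\,\mathbf v(\mathbf p_j)$$
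and uploads $\tilde{\mathbf u}_t=\mathbf u_t+\mathbf n_t$, with the variances (12).
3. The server applies (9).

For accuracy, we assume that the users' datasets are independent draws from one arbitrary population, and that a uniformly chosen link of a user has law $P$. Privacy requires no assumption on the data.

**Theorem 3 (Privacy and Accuracy).** *Let $0<\rho\le1$. Algorithm 2 is $\rho$-locally private. If $\boldsymbol\theta$ is calibrated and Assumption 1 holds, then*

$$\frac1N\sum_{t=1}^N\mathbb E\,\mathcal E(\hat\gamma_t)\le\frac{8C\Lambda^2\sqrt{\ln W}}\lambda\cdot\frac M{\sqrt{N\rho}}+\frac{6\delta}\lambda.\tag{13}$$

*Proof.* See Appendix E. ∎

With $\boldsymbol\theta=\boldsymbol\theta^*$ and $Q$ of order $HN$, the error is $\tilde O(M/\sqrt{N\rho})$ for fixed $C$ and $\lambda$. The link length and the height range appear only inside logarithms. The next result matches this rate.

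**Theorem 4 (Minimax Lower Bound).** *Let $M\ge2$, $0<\rho\le1$ and $g=\tanh(H/4)$. There are $\boldsymbol\theta^*$ and $P$ with the following property. For every $\rho$-locally private protocol with $N$ users and any finite number of rounds, some $\mathbf h^*$ forces*

$$\mathbb E\,\mathcal E(\hat\gamma)\ge\frac{g^2}{32}\min\left\{1,\frac M{11\sqrt{N\rho}}\right\}.\tag{14}$$

*This holds even if the measurements are noiseless and the protocol knows $\boldsymbol\theta^*$ and $P$.*

*Proof.* See Appendix F. ∎

Since $g>0.24$, the minimax error under known path loss is $\tilde\Theta(\min\{1,M/\sqrt{N\rho}\})$. The dependence on $M$ and $\rho$ persists without calibration.

**Corollary 2 (Unknown Path Loss).** *Fix $C$ and $\lambda$, and let $\epsilon\in(0,1)$ and $0<\rho\le1$. Without knowledge of $\boldsymbol\theta^*$, a polynomial-time $\rho$-locally private protocol reaches expected error $O(\epsilon)$ with $\tilde O(M^2/(\rho\epsilon^6))$ users. Hence $\tilde\Theta(M^2/\rho)$ users are necessary and sufficient for any sufficiently small fixed error.*

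*Proof.* See Appendix G. ∎

## V. Conclusion

We strengthened the convergence guarantee for federated radio map construction from approximate stationarity to convergence of the map itself, at every clipping threshold and noise budget. Depth-aligned noise adds formal location privacy at the minimax-optimal cost.

The guarantees concern a new update rule, and they assume that (2) is correct and the measurement noise symmetric. The output is a map rather than one height vector, as Theorem 1 requires, and uploads have length $O(MQ+Q^2)$ rather than $O(M)$. For unknown path loss, the optimal dependence on $\epsilon$ remains open. We have not evaluated the algorithms numerically.

## Appendix A: Proof of Theorem 1

Dürr, Guiñez and Matamala [18] proved that the following problem is NP-hard. For every row and column of a rectangular grid, one is given numbers $n_1,n_2,n_3$ summing to its length. One must decide whether some three-coloring of the cells has these color counts.

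Let the grid have $M$ cells. We may assume $M$ is large. Put $\nu=M^{-12}$, $\ell_0^*\equiv1$ and $\ell_1^*\equiv0$. Along each row and column, and for $k=1,\dots,6$, place a horizontal link at altitude $\ln(1/(k\nu))\in[0,H]$, with measurement

$$y=\prod_{c=1}^3(1+ck\nu)^{-n_c}.$$

Altitudes are encoded by the rational numbers $k\nu$. There are $J\le12M$ links. If a coloring exists, the heights $h_m^*=\ln(\text{color of }m)$ generate these data exactly.

Suppose $F(\boldsymbol\theta^*,\mathbf h)\le M^{-170}$, and put $U_m=e^{h_m}$. Every link then has $|S-y|\le\nu^7$. Both numbers exceed $1/2$, so along each row or column,

$$\Big|\sum_m\ln(1+k\nu U_m)-\sum_cn_c\ln(1+k\nu c)\Big|\le2\nu^7 .$$

The case $k=1$ gives $U_m\le4M$. Let $d_r=\sum_mU_m^r-\sum_cn_cc^r$, so that $d_0=0$. Taylor's theorem gives

$$\sum_{r=1}^6\frac{(-1)^{r-1}}r(k\nu)^rd_r=O(M^8\nu^7),\qquad k=1,\dots,6 .$$

The fixed matrix $(k^r)_{k,r=1}^6$ is invertible. Hence $d_r=O(M^8\nu)=O(M^{-4})$ for $r\le6$.

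The polynomial $\prod_{c=1}^3(U-c)^2$ has degree six and vanishes at $1,2,3$. Its sum over the row or column is therefore a fixed linear combination of the $d_r$, and is $O(M^{-4})$. So each $U_m$ is within $O(M^{-2})$ of $\{1,2,3\}$.

Rounding the $U_m$ changes $d_1$ and $d_2$ by $O(1/M)$ and makes them integers, so both become zero. The moments of orders $0,1,2$ determine the three counts. The rounded values are thus a valid coloring. Running the supposed algorithm for its time bound, rounding, and checking the counts puts an NP-hard problem in RP. ∎

## Appendix B: Proof of Lemma 1

Round $\mathbf h^*$ down to $\mathbf h^\circ\in\mathcal H^M$. Write $A^\circ=A_{\mathbf h^\circ}(\mathbf p)$, $S^*=S(\mathbf p;\mathbf h^*)$ and $A^*=-\ln S^*$. We first show that

$$S^*\le e^{-A^\circ}\le S^*+\delta.\tag{15}$$

Rounding lowers each $h_m^*-z_m$ by an amount in $[0,2\delta]$, so $A^\circ\le A^*$. If some term of $A^\circ$ equals $\Lambda$, then $e^{-A^\circ}\le e^{-\Lambda}\le1/Q\le\delta$. Otherwise, $A^\circ\ge e^{-2\delta}A^*$, because $t\mapsto\ln\ln(1+e^t)$ is $1$-Lipschitz. Since $t\mapsto\exp(-e^t)$ has Lipschitz constant below $1/2$, (15) follows.

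Obtain $\boldsymbol\theta^\circ\in\Theta$ by rounding the endpoint values of $\ell_0^*$ up and those of $\ell_1^*$ down. With $b=b(\mathbf p)$, we have $|\ell_k^\circ(b)-\ell_k^*(x)|\le2/Q\le2\delta$. By (15), the gain $\gamma^\circ=\Gamma_{\boldsymbol\theta^\circ}(b,A^\circ)$ is within $3\delta$ of $\gamma^*(\mathbf p)$.

Let $\gamma'=\Gamma_{\boldsymbol\theta^\circ}(b,\Psi_{\boldsymbol\theta^\circ}(b,\gamma))$. It lies in the same grid interval as $\gamma$, so $|\gamma'-\gamma|\le\delta$. Thus $e'=\gamma'-\gamma^\circ$ satisfies $|e'-e|\le4\delta$. As $\Gamma_{\boldsymbol\theta^\circ}$ is decreasing and $1$-Lipschitz, $Z$ has the sign of $e'$ and $|Z|\ge|e'|$.

If $|e|>4\delta$, then $Z$ has the sign of $e$, and

$$\varphi_j(e)Z\ge\lambda|e|(|e|-4\delta)\ge\lambda e^2-4\delta .$$

If $|e|\le4\delta$, then $\varphi_j(e)Z\ge-4\delta(W-1)$ and $\lambda e^2\le4\delta$. Both cases give the claim. ∎

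## Appendix C: Proof of Lemma 2

Let $\pi_t^\circ$ be the weight of the fixed grid point. By (9),

$$\ln\frac{\pi_{t+1}^\circ}{\pi_t^\circ}=\eta\langle\bar{\mathbf u}_t,\boldsymbol\Phi^\circ-\mathbf w_t\rangle+\eta\langle\bar{\mathbf n}_t,\boldsymbol\Phi^\circ\rangle-\ln\mathbb E_{\pi_t}e^{\eta\langle\bar{\mathbf u}_t,\boldsymbol\Phi-\mathbf w_t\rangle+\eta\langle\bar{\mathbf n}_t,\boldsymbol\Phi\rangle}.$$

Average over $\bar{\mathbf n}_t$. The second term on the right has mean zero. By Jensen's inequality and the Gaussian moment generating function, the last logarithm has mean at most $D_t$. Now sum over $t$ and use $\pi_{T+1}^\circ/\pi_1^\circ\le n$. ∎

## Appendix D: Proof of Theorem 2

Apply Lemma 2 at the point from Lemma 1, with $\ln n\le(M+4)\Lambda$. Write $\mathcal E_t=\mathbb E\,\mathcal E(\hat\gamma_t)$, $e_j=\hat\gamma_t(\mathbf p_j)-\gamma^*(\mathbf p_j)$ and $\overline{r^2}=J^{-1}\sum_jr_j^2$.

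*Bound on $D_t$.* Step 1 of the algorithm gives $\langle\bar{\mathbf u}_t,\mathbf w_t\rangle=0$. Under $\pi_t$, the variable $\langle\bar{\mathbf u}_t,\boldsymbol\Phi\rangle$ thus has mean zero. By (8), its square is at most $W^2\overline{r^2}$. By (5) and (8),

$$\sum_k\bar\sigma_{t,k}^2\Phi_k^2\le\frac{W^2}K\sum_i\frac{J_i^2}{J^2}\,\mu\,\frac{2K\Lambda}{J_i}\sum_{j\in\mathcal N_i}r_j^2\le2\Lambda\mu\bar JW^2\,\overline{r^2}.$$

Hoeffding's lemma now gives $D_t\le\eta^2V\overline{r^2}/2$. Since $|r_j|\le|e_j|+\min\{|\xi_j|,C\}$, we obtain $\mathbb ED_t\le\eta^2V(\mathcal E_t+s^2)$.

*Progress term.* We claim that

$$\mathbb E\langle\bar{\mathbf u}_t,\boldsymbol\Phi^\circ-\mathbf w_t\rangle\ge\lambda\mathcal E_t-4W\delta-R.\tag{16}$$

The inner product equals $J^{-1}\sum_jr_jZ_j(\hat\gamma_t(\mathbf p_j))$, where $Z_j(\gamma)=Z(\mathbf p_j,\gamma;\mathbf h^\circ,\boldsymbol\theta^\circ)$. For fresh data, $r_j$ has conditional mean $\varphi_j(e_j)$, so Lemma 1 gives (16).

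For reused data, we bound the effect of replacing $r_j$ by $\varphi_j(e_j)$ uniformly over all possible maps. Let $\mathcal W\subset[-W,W]^d$ be the convex hull of the vectors $\boldsymbol\Phi$. For $\mathbf w\in\mathcal W$, let $\gamma_j(\mathbf w)$ be the root of $\langle\mathbf v(\mathbf p_j,\gamma),\mathbf w\rangle=0$, and put

$$\zeta_j(\mathbf w)=\Big[\varphi_j\big(\gamma_j(\mathbf w)-\gamma^*(\mathbf p_j)\big)-\operatorname{clip}\big(\gamma_j(\mathbf w)-y_j\big)\Big]Z_j(\gamma_j(\mathbf w)).$$

For fixed $\mathbf w$, these variables are independent and centered, and each ranges over an interval of length at most $2CW$.

The root equation has slope at least $1$ and $\|\mathbf v\|_1\le2W$, so $\gamma_j$ is $2W$-Lipschitz in $\|\cdot\|_\infty$. As a function of $\gamma_j$, the bracket is $1$-Lipschitz and bounded by $2C$, while $Z_j$ is $WQ$-Lipschitz and bounded by $W$. Hence $\zeta_j$ is $2W^2(1+2CQ)$-Lipschitz.

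Cover $[-W,W]^d$ by cubes of side $\delta/(2W(1+2CQ))$, and choose a point of $\mathcal W$ in every cube that meets it. There are at most $(8(1+C)W^2Q^2)^d$ such points. Within a cube, $\zeta_j$ changes by at most $W\delta$. Hoeffding's lemma and the sub-Gaussian maximal inequality give

$$\mathbb E\sup_{\mathbf w\in\mathcal W}\frac1J\sum_j\zeta_j(\mathbf w)\le R .$$

Together with Lemma 1, this proves (16).

*Combining the bounds.* Lemma 2 now yields

$$(\lambda-\eta V)\frac1T\sum_t\mathcal E_t\le\frac{(M+4)\Lambda}{\eta T}+\eta Vs^2+4W\delta+R .$$

Since $\eta V\le\lambda/2$, (10) follows. ∎

## Appendix E: Proof of Theorem 3

*Privacy.* Let $\|\mathbf u\|_*^2=\sum_{m,I}u_{m,I}^2/\sigma_{m,I}^2$. The function $a_{t,m}$ is nonincreasing, and $\min I\ge q$ for $I\in\mathcal D(q)$. Therefore

$$\|\mathbf v(\mathbf p)\|_*^2\le\frac\Lambda{\sigma^2}\sum_{m\in\mathcal B(\mathbf p)}\Big(a_{t,m}(q_m(\mathbf p))+\frac1K\Big)\le\frac{\Lambda(1+A_t(\mathbf p))}{\sigma^2}.$$

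It follows that $\|\mathbf u_t\|_*\le C\sqrt\Lambda/\sigma=\sqrt{\rho/2}$ for every dataset. Given the past, two datasets produce Gaussian uploads with equal covariance and divergence $D_\alpha=\frac\alpha2\|\mathbf u_t-\mathbf u_t'\|_*^2\le\alpha\rho$. Earlier messages do not depend on this user, and later ones are post-processing.

*Margin.* Fix a link $\mathbf p_j$, and take $\mathbf h^\circ$ and $A^\circ$ from Appendix B. Put

$$A=A_t(\mathbf p_j),\quad Y=\frac{A^\circ-A}{1+A}\ge-1,\quad e=\hat\gamma_t-\gamma^*,\quad e'=(\ell_0-\ell_1)(e^{-A}-e^{-A^\circ}).$$

Calibration and (15) give $0\le e-e'\le2\delta$. Moreover,

$$|e^{-A}-e^{-A^\circ}|\le|A-A^\circ|\int_0^1e^{-uA}\,du\le\frac{2|A-A^\circ|}{1+A},$$

so $|Y|\ge|e'|/2$.

If $eY\ge0$, then $\varphi_j(e)Y\ge\lambda|e|(|e|-2\delta)/2\ge\lambda e^2/2-\delta$. Suppose instead that $eY<0$. A positive $Y$ would force $e\ge e'\ge0$, so $Y<0<e$. Then $e'\le0$ and $e\le2\delta$, which give $\varphi_j(e)Y\ge-2\delta$ and $\lambda e^2/2\le\delta$.

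In both cases, $\varphi_j(e)Y\ge\lambda e^2/2-3\delta$. User $t$ is independent of the past, so

$$\mathbb E\langle\mathbf u_t,\boldsymbol\Phi^\circ-\mathbf w_t\rangle\ge\frac\lambda2\mathbb E\,\mathcal E(\hat\gamma_t)-3\delta.\tag{17}$$

*Bound on $D_t$.* If $N<2K\Lambda^2$, the right side of (13) exceeds $1$, because $\lambda\le C$ and $K\le M$. The claim is then trivial, so assume $N\ge2K\Lambda^2$. Define

$$G_m(h)=\sum_Iu_{t,m,I}f_h[I],\qquad V_m(h)=\sum_I\sigma_{m,I}^2f_h[I]^2 .$$

We have $|G_m|\le C\Lambda$. On each dyadic level the $f_h[I]$ sum to at most $\Lambda$, so $V_m\le\sigma^2K\Lambda^3$. Hence $\eta^2V_m\le2K\Lambda^2/(N\ln W)\le1$.

Next use $f_h[I]^2\le\Lambda f_h[I]$, and compare the sum on each level with an integral:

$$\mathbb E_{\pi_t}V_m\le\sigma^2\Lambda\sum_I\frac{a_{t,m}(\min I)-a_{t,m}(1+\max I)}{a_{t,m}(\min I)+1/K}\le\sigma^2\Lambda^2\int_0^\Lambda\frac{da}{a+1/K}\le\sigma^2\Lambda^2\ln W .$$

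Since $\pi_t$ is a product measure, the Cauchy–Schwarz inequality gives

$$D_t\le\frac12\sum_m\Big(\ln\mathbb E_{\pi_t}e^{2\eta(G_m-\mathbb E_{\pi_t}G_m)}+\ln\mathbb E_{\pi_t}e^{\eta^2V_m}\Big).$$

Apply Hoeffding's lemma to the first term, and $e^u\le1+2u$ on $[0,1]$ to the second. Using $\rho\le1$ and $\ln W\ge1$, we get

$$D_t\le M\eta^2\big(C^2\Lambda^2+\sigma^2\Lambda^2\ln W\big)\le\frac{3M\Lambda}N .$$

Lemma 2, with $\ln n\le M\Lambda$, and (17) now give

$$\eta\sum_{t=1}^N\Big(\frac\lambda2\mathbb E\,\mathcal E(\hat\gamma_t)-3\delta\Big)\le4M\Lambda .$$

Substituting $\eta$ proves (13). ∎

## Appendix F: Proof of Theorem 4

Take $\ell_0^*\equiv1$ and $\ell_1^*\equiv0$. Let $\mathbf p_m$ be a short link over cell $m$ alone, at altitude $H/2$. Put

$$\tau=\min\{1/M,\ 1/(11\sqrt{N\rho})\}\le1/2 .$$

The law $P$ gives mass $\tau$ to each of $\mathbf p_1,\dots,\mathbf p_{M-1}$ and the remaining mass to $\mathbf p_M$. Each user measures one link drawn from $P$. Set $h_M^*=0$, and draw the other heights independently and uniformly from $\{0,H\}$. The two possible gains on $\mathbf p_m$ differ by $g$.

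Consider two height vectors that differ only in cell $m$. Let $\mathbb T$ and $\mathbb T'$ be the corresponding transcript laws. Given the datasets, the transcript density is a product with one factor per user, each depending only on that user's data and the transcript. Averaging over independent datasets preserves this form. The log-likelihood ratio is therefore a sum over users, and

$$\mathrm{KL}(\mathbb T\|\mathbb T')=\sum_{i=1}^N\mathrm{KL}(\mathbb T\|\mathbb T_i),$$

where $\mathbb T_i$ is the law when only user $i$ measures the second environment.

Condition on whether user $i$ draws $\mathbf p_m$. This gives

$$\mathbb T=(1-\tau)\mathbb S+\tau\mathbb S_0,\qquad\mathbb T_i=(1-\tau)\mathbb S+\tau\mathbb S_1,$$

where $\mathbb S,\mathbb S_0,\mathbb S_1$ differ only in the distribution of the data of user $i$. Privacy at $\alpha=2$ and joint convexity of $\chi^2$ give $\chi^2(\mathbb S_a\|\mathbb S)\le e^{2\rho}-1\le(e^2-1)\rho$ for $a=0,1$. Consequently,

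$$\mathrm{KL}(\mathbb T\|\mathbb T_i)\le\chi^2(\mathbb T\|\mathbb T_i)\le\frac{2\tau^2}{1-\tau}\big(\chi^2(\mathbb S_0\|\mathbb S)+\chi^2(\mathbb S_1\|\mathbb S)\big)\le52\tau^2\rho .$$

Thus $\mathrm{KL}(\mathbb T\|\mathbb T')\le52/121<1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Every test of $h_m^*$ therefore errs with probability at least $1/4$. Consider the test that picks the gain nearer to $\hat\gamma(\mathbf p_m)$. Whenever it errs, the squared error on $\mathbf p_m$ is at least $g^2/4$. Summing over $m<M$, the average of $\mathbb E\,\mathcal E$ over $\mathbf h^*$ is at least $(M-1)\tau g^2/16\ge M\tau g^2/32$. This proves (14). ∎

## Appendix G: Proof of Corollary 2

Choose $Q$ so that $\epsilon/2<\delta\le\epsilon$. Take as candidates all $\boldsymbol\theta$ with $\ell_1\le\ell_0$ whose entries are multiples of $\delta$ or equal to $1$. There are $O(\epsilon^{-4})$ candidates, and rounding $\boldsymbol\theta^*$ up gives a calibrated one.

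For each candidate, run Algorithm 2 on $\tilde O(M^2/(\rho\epsilon^2))$ new users and average the iterates to obtain a map $\bar\gamma$. By Theorem 3, the calibrated candidate has expected error $O(\epsilon)$.

To evaluate a map $\bar\gamma$, ask $n$ further users to report

$$\frac1{J_i}\sum_{j\in\mathcal N_i}\int_0^{\bar\gamma(\mathbf p_j)}\operatorname{clip}(u-y_j)\,du+\mathcal N(0,2C^2/\rho).$$

The first term lies in $[-C,C]$, so the report is $\rho$-locally private. By (3) and the Lipschitz property of $\varphi_j$, its mean is a constant independent of $\bar\gamma$ plus a quantity between $\lambda\mathcal E(\bar\gamma)/2$ and $\mathcal E(\bar\gamma)/2$.

The average of the $n$ reports is sub-Gaussian with variance proxy $3C^2/(\rho n)$. With $n=\tilde O(1/(\rho\epsilon^2))$, the expected largest deviation over all candidates is $O(\epsilon)$. The map with the smallest average report therefore has expected error $O(\epsilon)$. Each user speaks once, so the whole protocol is $\rho$-locally private. Necessity follows from Theorem 4. ∎
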